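# Competition with Shared Observations and Deterministic Policies Is NEXP-Complete in Two-State, Finite-Horizon Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Allen (2015) conjectured that one-versus-one and one-versus-many competition in finite-horizon stochastic games is NEXP-complete when all agents receive the same observations. We settle the conjecture in its original setting of deterministic policies. Under full observability it is false, since the problem is in P. Under partial observability it is true for teams of any size. With numbers in binary and the horizon in unary, it holds already for games with **two states** and two observations.

We also study how much approximation helps. For one-versus-one games with bounded rewards and a fixed number $d\ge2$ of states, the problem at inverse-polynomial accuracy is PSPACE-complete. For horizons polylogarithmic in $1/\varepsilon$, accuracy $\varepsilon$ can be reached in time exponential in $|\Omega|\,\varepsilon^{-(d-1)/2}$ times a polylogarithmic factor, where $\Omega$ is the observation set. Under the Exponential Time Hypothesis, this is optimal up to that factor.

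## Introduction

Partially observable stochastic games (POSGs) model agents that act over time with incomplete information and possibly opposed interests. For finite horizons, the single-agent problem is PSPACE-complete (Papadimitriou and Tsitsiklis 1987). The cooperative problem is NEXP-complete (Bernstein et al. 2002), and competition between teams of two is complete for $\mathrm{NEXP}^{\mathrm{NP}}$ (Goldsmith and Mundhenk 2008). Allen (2015) introduced *self-preserving* competition, in which a team need only withstand responses that give its opponents positive expectation.

The multiagent lower bounds use two resources. Private observations let the system question agents separately, and a growing state space lets it compare their answers. Allen closes by asking what happens without the first resource. He conjectures that when observations are shared, whether full or partial, the one-versus-one and one-versus-many problems are NEXP-complete. He leaves the many-versus-many case open.

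We answer these questions, and show that the second resource can be removed as well. With shared observations and deterministic policies, both forms of competition are in NEXP, and both are NEXP-hard with two states. In our hard games the state is never observed. The system uses the *probability* of being in the second state as its memory, and the rewards make it unprofitable for the opponent to misreport what is stored there.

This construction uses exponentially precise numbers, so we also ask what happens at limited precision. For any fixed number of states $d\ge2$, inverse-polynomial accuracy lowers the one-versus-one problem exactly to PSPACE. For short horizons we give an approximation algorithm, together with a conditional lower bound that matches its dependence on the accuracy and on the number of observations.

## Basic Definitions

### Partially Observable Stochastic Games

**Definition 1.** A *POSG* $\mathcal G$ consists of:

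- agents $1,\dots,n$, with finite action sets $A_i$ and observation sets $\Omega_i$;
- a finite state set $S$ with start state $s_0$;
- a table $P(s',\mathbf o\mid s,\mathbf a)$, the probability of the next state and joint observation given the current state and joint action;
- tables $R_i(s,\mathbf a)$ of expected one-step rewards;
- a horizon $T$.

Table entries are rationals written in binary. The horizon is part of the input and is written in unary, so $T\le|\mathcal G|$. Separate transition and observation tables, or rewards that depend on $s'$, give an equivalent model.

As in the work cited above, a *policy* is a deterministic function from an agent's observation histories to its actions. An agent sees nothing of the others' actions beyond what its observations reveal. We write $EV_i$ for agent $i$'s expected total reward over rounds $0,\dots,T-1$.

A game has *shared observations* if all agents have the same observation set $\Omega$ and always receive the same observation. Such a game is *fully observable* if that observation determines the new state.

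Agents $1,\dots,k$ form team one, and the rest form team two. Let $\pi$ and $\rho$ range over the two teams' tuples of policies. The ***all-out question*** asks whether

$$\exists\pi\ \forall\rho\ \forall i\le k:\quad EV_i(\pi,\rho)>0.$$

The ***self-preserving question*** asks whether some $\pi$ gives every member of team one positive expectation against at least one $\rho$, and also against every $\rho$ that gives all members of team two positive expectation.

**Definition 2.** A *duel* is a two-agent POSG with shared observations. Agent 1 is the *leader* and agent 2 is the *opponent*. The *value* of a duel is

$$\mathrm{val}(\mathcal G)=\max_\pi\min_\rho EV_1(\pi,\rho).$$

An instance of the *gap problem* is a duel with rewards in $[-1,1]$ and a rational $\varepsilon\in(0,1]$. The task is to distinguish $\mathrm{val}(\mathcal G)\le0$ from $\mathrm{val}(\mathcal G)\ge\varepsilon$, given that one of them holds.

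### Tiling Problems

A tiling instance consists of a set $L$ of tile types, a designated origin tile, relations $H,V\subseteq L\times L$, and a number $N\ge2$ in binary. A map from the cells of the $N\times N$ grid to $L$ is *valid* if it places the designated tile at the origin, and horizontal and vertical neighbors satisfy $H$ and $V$ respectively. Deciding whether a valid map exists is NEXP-complete (Papadimitriou 1994; Bernstein et al. 2002). By adding types that occur in neither relation, we may assume that $|L|$ is a power of two.

We use two other standard facts. Truth of quantified Boolean formulas in conjunctive normal form is PSPACE-complete. Under the Exponential Time Hypothesis (ETH), 3-colorability of $v$-vertex graphs cannot be decided in time $2^{o(v)}$ (Impagliazzo, Paturi, and Zane 2001).

## Known Results and Proof Techniques

### Cooperative POSGs

Bernstein et al. (2002) reduce tiling to a cooperative game in which two agents receive random cells and answer with tiles. Allen and Zilberstein (2009) extend hardness to several restricted models. Two features of this approach matter here.

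**Private questions.** Neither agent may see the other's cell. With shared observations the cooperative problem is a single-agent POMDP, and lies in PSPACE.

**Memory in the state.** The system counts rounds and compares cells using polynomially many states.

### Competitive POSGs

Goldsmith and Mundhenk (2008) place the all-out question in $\mathrm{NEXP}^{\mathrm{NP}}$, and prove hardness when each team has at least two members. Allen (2015) gives the same upper bound for the self-preserving question, and states a matching lower bound for all team sizes. Both reductions use the two features above.

Optimal deterministic play against a single adversary is NP-hard in explicit game trees with imperfect information (Blair, Mutchler, and van Lent 1996; Frank and Basin 2001). The closest recent work is that of Li, Zanuttini, and Ventos (2025), who classify such problems both for explicit trees and for games given by compact rules. Compact rules can describe exponentially many configurations, so those lower bounds do not directly apply to a tabulated game with two states. When the adversary only selects one of a list of POMDPs at the outset, the finite-horizon problem is PSPACE-complete (Brice et al. 2026; see also Bovy et al. 2026).

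Our proofs borrow the following ideas.

**Hidden constraints.** An agent can be tested against a constraint that it cannot see. This idea appears in Papadimitriou and Tsitsiklis (1987) and in the game-tree results above.

**Scoring rules.** The quadratic score of Brier (1950) makes it optimal to report a distribution truthfully. Azar and Micali (2012) use such scores in place of verification in proof systems. We use one to replace a game's state space.

**Continuation values.** Our algorithm combines value vectors (Smallwood and Sondik 1973) with a recursion on sets of attainable continuation values, in the spirit of Abreu, Pearce, and Stacchetti (1990). It relies on the following theorem of Bronshtein and Ivanov (1975); see also Dudley (1974).

**Fact 1.** For each $d\ge2$ there is a constant $C_d$ with the following property. For $0<\theta\le1$, every nonempty compact convex subset of the unit ball of $\mathbb R^d$ is within Hausdorff distance $\theta$ of a polytope with at most $C_d\,\theta^{-(d-1)/2}$ vertices.

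## New Results

Our first theorem settles Allen's conjecture and the many-versus-many case.

**Theorem 1.** For POSGs with shared observations:

(a) For any sizes of the two nonempty teams, the all-out and self-preserving questions are NEXP-complete. Hardness holds with two states, two observations, and at most two actions for each member of team one.

(b) If the game is fully observable and team one is a single agent, the all-out question is in P.

Since $\mathrm P\ne\mathrm{NEXP}$, part (b) refutes the fully observable half of the conjecture. A one-state duel is fully observable, so two is the least number of states at which all-out duels are hard.

**Theorem 2.** The gap problem is:

(a) NEXP-complete for every fixed number $d\ge2$ of states, if $\varepsilon$ is given in binary;

(b) PSPACE-complete for every fixed $d\ge2$, if $1/\varepsilon$ is an integer given in unary;

(c) NEXP-complete if the number of states is unrestricted, even for $\varepsilon=1/2$, rewards in $\{0,1\}$, and probabilities in $\{0,\frac12,1\}$.

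**Theorem 3.** Fix $d\ge2$, and consider $d$-state duels with rewards in $[-1,1]$.

(a) The value can be computed to within $\varepsilon\in(0,1]$ in time

$$\exp\!\Big(O\big(|\Omega|\,(T^2/\varepsilon)^{(d-1)/2}\log(2T/\varepsilon)\big)\Big)\cdot|\mathcal G|^{O(1)}.$$

(b) Under ETH, no algorithm solves the gap problem in time

$$\exp\!\Big(o\big(|\Omega|\,\varepsilon^{-(d-1)/2}\big)\Big)\cdot|\mathcal G|^{O(1)}.$$

This holds even for $T=O(\log(1/\varepsilon))$ and $|\Omega|=2$. It also holds for such horizons with $|\Omega|=\Theta(\varepsilon^{-\alpha})$, for each fixed rational $\alpha>0$.

Implied constants may depend on $d$ and $\alpha$. We prove the upper bounds first.

### Upper Bounds

**Lemma 1.** If the members of team two always receive identical observations, the all-out and self-preserving questions are in NEXP.

*Proof.* Guess team one's policies $\pi$, which have exponential size. Team two acts as a single agent choosing joint actions. We compute every payoff vector $(EV_1,\dots,EV_n)$ that it can produce against $\pi$.

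A *node* is a sequence $h=(b_0,o_1,\dots,b_{t-1},o_t)$ of team two's joint actions and observations. For $t<T$, suppose that team two plays $b_0,\dots,b_{t-1},b$ against $\pi$. Let $\mathbf r(h,b)$ be the expectation of the round-$t$ reward vector times the indicator that team two observes $o_1,\dots,o_t$. It is computable in exponential time by summing over state sequences and team one's observations.

Set $X(h)=\{\mathbf 0\}$ at depth $T$. At smaller depths set

$$X(h)=\bigcup_b\Big(\mathbf r(h,b)+\sum_oX(h,b,o)\Big),$$

where sums of sets are Minkowski sums. Continuations after different observations can be chosen independently. Hence the set at the root is exactly the set of attainable payoff vectors.

Let $D$ be the product of all denominators in the input, and let $R_{\max}$ bound the absolute rewards. Every coordinate that occurs, including in partial sums, is a multiple of $D^{-T}$ of absolute value at most $TR_{\max}$. Each set therefore has at most $(2TR_{\max}D^T+1)^n$ elements, which is singly exponential in $|\mathcal G|$.

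Adding one summand at a time and discarding duplicates, we compute all the sets in exponential time. The condition that either question imposes on $\pi$ can then be checked by inspecting the root set. □

This gives every NEXP upper bound in Theorems 1 and 2. The lemma also covers all POSGs whose second team is a single agent. Hardness for $\mathrm{NEXP}^{\mathrm{NP}}$ in that case, as stated in Theorem 1 of Allen (2015), would therefore imply $\mathrm{NEXP}=\mathrm{NEXP}^{\mathrm{NP}}$. We do not use that statement.

**Lemma 2.** Theorem 1(b) holds.

*Proof.* Let $b$ range over team two's joint actions. Set $v_0=0$ and

$$v_{t+1}(s)=\max_a\min_b\Big[R_1(s,a,b)+\sum_{s',o}P(s',o\mid s,a,b)\,v_t(s')\Big].$$

These numbers have polynomial length and are computable in polynomial time. By induction, agent 1 secures $v_T(s_0)$ by always choosing a maximizing action.

Conversely, fix any policy of agent 1. The shared history determines both the current state and that agent's next action. Team two can therefore always choose a minimizing reply, which holds the expectation to at most $v_T(s_0)$. The answer is yes exactly when $v_T(s_0)>0$. □

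Under partial observability, the leader does not know the distribution of the state, because it depends on the opponent's unseen actions. We summarize a leader policy by what it guarantees at every distribution.

**Lemma 3.** Theorem 3(a) holds, and the problem in Theorem 2(b) is in PSPACE.

*Proof.* Let $\Delta\subset\mathbb R^d$ be the probability simplex. Distances between functions are measured in the supremum norm on $\Delta$. For finite nonempty $U\subset\mathbb R^d$ and $p\in\mathbb R^d_{\ge0}$, put

$$f_U(p)=\min_{v\in U}\langle p,v\rangle.$$

Let $\pi$ be a leader policy for $t\le T$ rounds. Each opponent policy gives a vector of expected rewards, indexed by the starting state. Let $X_\pi\subset[-T,T]^d$ be the set of these vectors, and write $f_\pi=f_{X_\pi}$.

Let $P_{abo}$ be the matrix with entries $P(s',o\mid s,a,b)$. For a family of functions $(f_o)_{o\in\Omega}$, define

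$$\Phi_a[(f_o)](p)=\min_b\Big[\langle p,R_1(\cdot,a,b)\rangle+\sum_of_o(pP_{abo})\Big].$$

If $\pi$ starts with $a$ and continues with $\pi_o$ after observation $o$, then $f_\pi=\Phi_a[(f_{\pi_o})]$. All our functions are positively homogeneous, and $\sum_o\|pP_{abo}\|_1=1$ for $p\in\Delta$. So $\Phi_a$ is nonexpansive: changing every $f_o$ by at most a given amount changes the result by at most that amount.

**Sketches.** Put $\gamma=1/\lceil3T/\varepsilon\rceil$. By Fact 1, the convex hull of $X_\pi$ is within distance $\gamma/2$ of a polytope with at most

$$\nu=O\big((T/\gamma)^{(d-1)/2}\big)$$

vertices. Round their coordinates to the nearest multiples of $\gamma$. This gives a set $U(\pi)$ with $f_{U(\pi)}$ within $\gamma$ of $f_\pi$. For the zero-round policy, take $U(\pi)=\{\mathbf0\}$.

Call any nonempty set of at most $\nu$ points of $\gamma\mathbb Z^d\cap[-2T,2T]^d$ a *sketch*. Every $U(\pi)$ is a sketch, and there are $\exp(O(\nu\log(2T/\varepsilon)))$ sketches.

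**The recursion.** Choose a grid $\Gamma\subset\Delta$, of size polynomial in $T/\gamma$, such that every point of $\Delta$ is within $\ell_1$-distance $\gamma/(5T)$ of $\Gamma$. At level 0, accept only the sketch $\{\mathbf0\}$. At level $t+1$, accept $U$ if there are an action $a$ and sketches $(U_o)$ accepted at level $t$ such that

$$\big|f_U(p)-\Phi_a[(f_{U_o})](p)\big|\le2\gamma\quad\text{for all }p\in\Gamma.\tag{1}$$

The two functions in (1) are minima of linear forms with coefficients bounded by $2T$ and $2T+1$ respectively. Their difference is thus $5T$-Lipschitz in $\ell_1$. So (1) implies that they are within $3\gamma$ on all of $\Delta$.

Nonexpansiveness and induction on $t$ now give two statements:

- For every $t$-round policy $\pi$, the sketch $U(\pi)$ is accepted at level $t$. Indeed, with $U_o=U(\pi_o)$, both functions in (1) are within $\gamma$ of $f_\pi$.
- If $U$ is accepted at level $t$, then $f_U$ is within $3t\gamma$ of $f_\pi$ for some $t$-round policy $\pi$. This policy plays the witnessing action $a$, and then the policies obtained for the $U_o$.

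Output the largest value of $f_U$ at the point mass on $s_0$, over all $U$ accepted at level $T$. It is within $3T\gamma\le\varepsilon$ of $\mathrm{val}(\mathcal G)$. Enumerating all actions and all tuples of $|\Omega|+1$ sketches at each level gives the stated running time.

**Space.** For the gap problem, use accuracy $\varepsilon/3$ and compare the output with $\varepsilon/2$. If $1/\varepsilon$ is unary, sketches and $\Gamma$ have polynomial size. Guess a suitable level-$T$ sketch. To verify that a sketch is accepted, guess $a$ and $(U_o)$, test (1), and verify the $U_o$ one after another. The recursion has depth $T$ and uses polynomial space. Savitch's theorem gives membership in PSPACE. □

### Lower Bounds and Completeness

We first define games with a convenient hidden memory. We then show that this memory fits into the distribution of a state with only $d$ values.

**Definition 3.** A *counter game* has leader actions $A$, opponent actions $B$, shared observations $\Omega$, and a horizon $T$. Its set $Q$ of *control states* is partitioned into layers $Q_0=\{q_0\},Q_1,\dots,Q_{T-1}$, and we put $Q_T=Q_0$. For $q\in Q_t$ with $t<T$, explicit tables give:

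- a rational distribution $\sigma(\cdot\mid q,a,b)$ on $\Omega$;
- for each $(q,a,b,o)$, a successor $q'\in Q_{t+1}$, an integer *increment* $w$ written in binary, and a reward $r\in\{0,1\}$, with $r=0$ unless $t=T-1$.

Play starts at $q_0$, and the agents see only the observations. The *counter* $z_t$ is the sum of the increments before round $t$. The leader's payoff is the last reward plus $z_T^2$. The value is defined as for duels.

**Lemma 4.** Fix $d\ge2$. Any counter game $\mathcal C$ can be converted in polynomial time into a $d$-state duel $\mathcal G$ with the same value, horizon, observation set, and leader actions. If all increments are zero, the rewards of $\mathcal G$ have absolute value $O(|Q|^{2/(d-1)})$.

*Proof.* Identify the states of $\mathcal G$ with the unit vectors $e_1,\dots,e_d$, so that the distribution of a state is also its mean. The start state is $e_1$. Norms in this proof are Euclidean.

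**Encoding.** Put $J=\lceil|Q|^{1/(d-1)}\rceil$ and $\delta=1/(2dJ)$. Give $q_0$ the code $c_{q_0}=e_1$. Give the other control states distinct codes of the form

$$c_q=\big(1-\delta(i_2+\dots+i_d),\ \delta i_2,\ \dots,\ \delta i_d\big),\qquad i_2,\dots,i_d\in\{1,\dots,J\}.$$

Any two codes are at distance at least $\delta$. Every code other than $e_1$ has all coordinates at least $\delta$.

Let $W$ be the largest absolute increment, and set

$$\lambda=\frac{\delta}{12},\qquad \eta_t=\frac{\lambda^t}{W+1},\qquad M=1+(TW)^2,\qquad K=\frac{2}{\delta^2}\Big(M+\frac{2TW}{\eta_T}\Big).$$

Every payoff in $\mathcal C$ is at most $M$.

A control state $q\in Q_t$, $t<T$, with counter $z$ will be represented by the distribution $c_q+\eta_tz(e_2-e_1)$. Writing $p(2)$ for the second coordinate of $p$, define

$$Z_q(p)=\frac{p(2)-c_q(2)}{\eta_t},\qquad \Lambda_q(p)=\|p-e_1\|^2-\|p-c_q\|^2.$$

Both functions are affine in $p$. On the simplex, $|Z_q|\le1/\eta_t\le1/\eta_T$ and $|\Lambda_q|\le2$. Also, $\Lambda_{q_0}$ is identically zero.

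**Transitions.** An opponent action in $\mathcal G$ is a pair $(b,q)\in B\times Q$. We call $q$ its *declaration*.

Suppose that the state is $s$, the leader plays $a$, and the opponent plays $(b,q)$, where $q$ lies in layer $t<T$. Draw $o$ from $\sigma(\cdot\mid q,a,b)$, and look up $q',w,r$ for $(q,a,b,o)$. If $q'=q_0$, the next state $s'$ is $e_1$. Otherwise $s'$ has distribution

$$c_{q'}+\eta_{t+1}\big(Z_q(s)+w\big)(e_2-e_1).\tag{2}$$

The coefficient of $e_2-e_1$ has absolute value at most $2\lambda=\delta/6$. So (2) is a probability vector within distance $\delta/4$ of $c_{q'}$. The index $t$ is read from the declaration, so these rules do not depend on the actual round.

**Rewards.** The leader's one-step reward is the expectation, over $o$ and $s'$, of

$$r+\big(2wZ_q(s)+w^2\big)+K\big(\Lambda_{q'}(s')-\Lambda_q(s)\big).\tag{3}$$

The opponent's own reward does not affect the value, and we set it to zero. All numbers have polynomial length. If $W=0$, then $K=2/\delta^2$, and (3) is bounded in absolute value by $1+4K=O(|Q|^{2/(d-1)})$.

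**Payoff along an observation sequence.** Fix policies for both agents. The expected total reward equals the expected sum of (3) over the rounds. Condition on a complete observation sequence of positive probability. This fixes all actions, declarations, increments $w_t$, and rewards $r_t$.

The observation probabilities do not involve the state. So, under this conditioning, the states still evolve by the transition rules above. Let $p_t$ be the conditional distribution of the state at time $t$.

Let $\hat q_t$ be the declaration in round $t$, and let $q_{t+1}$ be the successor computed from it. Call the declaration *true* if $\hat q_t=q_t$, and put $\hat q_T=q_0$. Whatever is declared,

$$\|p_t-c_{q_t}\|\le\delta/4\qquad(0\le t\le T).\tag{4}$$

Expression (3) is affine in $s$ and $s'$, and $\Lambda_{q_0}=0$. The conditional expected total is therefore

$$\sum_{t<T}r_t+\sum_{t<T}\big(2w_tZ_{\hat q_t}(p_t)+w_t^2\big)+K\sum_{t=0}^{T}\big(\Lambda_{q_t}(p_t)-\Lambda_{\hat q_t}(p_t)\big).\tag{5}$$

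Each term of the last sum equals $\|p_t-c_{\hat q_t}\|^2-\|p_t-c_{q_t}\|^2$. It is zero if $\hat q_t=q_t$. Otherwise, by (4), it is at least $(3\delta/4)^2-(\delta/4)^2=\delta^2/2$. There are two cases.

- *Some declaration is false.* The middle sum in (5) is at least $-2TW/\eta_T$. So (5) is at least $K\delta^2/2-2TW/\eta_T=M$.
- *All declarations are true.* Then $q_0,\dots,q_T$ is a run of $\mathcal C$, so $q_T=q_0$ and the last sum vanishes. We have $Z_{q_0}(p_0)=0$. By (2) and induction, $Z_{q_t}(p_t)=z_t$ for all $t<T$. The middle sum is then $\sum_t(z_{t+1}^2-z_t^2)=z_T^2$, and (5) is exactly the payoff in $\mathcal C$.

**Equality of values.** The leader has the same policies in both games. Fix one of them.

Given an opponent policy in $\mathcal C$, the control state is a function of the observation history. The opponent can therefore add true declarations, which yields the same expectation in $\mathcal G$.

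Conversely, take an opponent policy in $\mathcal G$ and erase its declarations. Observation sequences on which all declarations were true have the same probability and payoff in both games. The remaining sequences consequently have the same total probability in both. They pay at least $M$ in $\mathcal G$ and at most $M$ in $\mathcal C$. So erasing the declarations does not increase the expectation.

The minimum over opponent policies is thus the same in both games, for every leader policy. □

The next lemma shows that one hidden counter and one public coin suffice to check a tiling.

**Lemma 5.** From a tiling instance one can construct, in polynomial time, a counter game with $A=B=\Omega=\{0,1\}$. Its value is at least $1/2$ if a valid tiling exists, and is $0$ otherwise.

*Proof.* Write cells and tiles as bit strings of fixed lengths. A *conflict* is a tuple $(x_0,\ell_0,x_1,\ell_1)$, with cells $x_0,x_1$ and tiles $\ell_0,\ell_1$, that satisfies one of the following:

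- $x_0=x_1$ and $\ell_0\ne\ell_1$;
- $x_0$ is the origin and $\ell_0$ is not the designated tile;
- $x_0$ and $x_1$ are neighbors, and placing $\ell_0$ and $\ell_1$ on them violates $H$ or $V$.

Maps $f_0,f_1$ from cells to tiles *realize* a conflict if $f_0(x_0)=\ell_0$ and $f_1(x_1)=\ell_1$. They realize no conflict exactly when they are equal and valid.

The control state is just the round number. Agents enter strings one bit per round, and the observation is 0 unless stated otherwise. Play has five stages.

**Commit.** The opponent enters a tuple $(x_0,\ell_0,x_1,\ell_1)$.

**Coin.** The observation is a fair bit $j$.

**Query.** The opponent enters a cell name $x$. Each of its bits is repeated as the observation.

**Answer.** The leader enters a tile $\ell$.

**Audit.** Let $F=0$ if the committed tuple is a conflict and $(x,\ell)=(x_j,\ell_j)$, and let $F=1$ otherwise. Construct a polynomial-size NAND circuit that computes $F$ from the bits of the first four stages. Number its gates $1,\dots,m$ in topological order, with the output last. For each gate $i$, the opponent enters a slack bit $y_i$ and then a claimed value $g_i$. The last round pays $g_m$.

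Let $g_i'$ and $g_i''$ be the two bits feeding gate $i$. Each is an input bit or the claimed value of an earlier gate. Define

$$\xi_i=g_i'+g_i''+2g_i-y_i-2\in\{-3,\dots,2\}.$$

Some choice of $y_i$ makes $\xi_i=0$ exactly when $g_i=\mathrm{NAND}(g_i',g_i'')$.

Choose the increments so that $z_T=\sum_i4^i\xi_i$. This is possible because the sum is an integer affine function of the bits, each of which is available in its own round. The constant term is added in round 0.

If some $\xi_i$ is nonzero, take the least such $i$. Since $|\xi_i|<4$, the counter $z_T$ is not divisible by $4^{i+1}$, so $z_T^2\ge1$. If every $\xi_i$ is zero, then $g_m=F$. Thus the payoff $g_m+z_T^2$ is always at least $F$, and equals $F$ after a correct audit.

Against a fixed leader policy, the opponent can determine every input bit, including those of $\ell$, and so can always audit correctly. The value is therefore $\max_\pi\min_\rho\mathbb E[F]$.

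When the leader answers, its observations carry exactly $j$ and $x$. Its answers on cells thus form two maps $f_0,f_1$, with $\ell=f_j(x)$.

Suppose that a valid tiling $f$ exists, and let the leader use $f_0=f_1=f$. The committed tuple is fixed before the coin is tossed. If $F=0$ for both values of $j$, then that tuple is a conflict realized by $(f,f)$, which is impossible. Hence $\mathbb E[F]\ge1/2$.

Suppose that no valid tiling exists. Then any $f_0,f_1$ realize some conflict. The opponent commits to it and queries $x_j$, so that $F=0$ for both values of $j$. □

*Proof of Theorems 1(a) and 2(a).* Apply Lemma 4 to the game of Lemma 5. For every fixed $d\ge2$, this gives a $d$-state duel with two observations and two leader actions. Its value is at least $1/2$ if a valid tiling exists, and is $0$ otherwise. Dividing the rewards by a positive integer bound on their absolute values proves hardness in Theorem 2(a).

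Taking $d=2$ proves hardness of the all-out question for one agent against one. Larger teams are obtained by adding agents with a single action, where new members of team one share the leader's reward. If every member of team two receives reward 1 in every round, the self-preserving question coincides with the all-out question. Lemma 1 supplies the upper bounds. □

*Proof of Theorem 2(c).* Use the stages of Lemma 5, with a random spot check in place of the counter. Pad the circuit so that $m$ is a power of two. In $\log_2m$ initial rounds, the system selects a uniform gate $i$ by unobserved fair coin tosses. The state stores the round, the index $i$, and the running value of $\xi_i$, so there are polynomially many states.

The audit pays $g_m$ as before. It is followed by $m$ rounds that each pay 1 if $\xi_i\ne0$, and then by an absorbing state with reward 0.

The observations are independent of $i$. Conditioned on them, the expected payoff is

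$$g_m+|\{i:\xi_i\ne0\}|.$$

This is again at least $F$, with equality after a correct audit. The rest of the proof of Lemma 5 applies unchanged. □

Lengthening the horizon does not change the value of this last game. It therefore also proves the partially observable conjecture under Allen's convention that $T$ equals the size of the game.

The remaining two reductions use no counter. They rely on the reward bound in Lemma 4.

*Proof of Theorem 2(b).* Membership is Lemma 3. For hardness we adapt the hidden-clause reduction of Papadimitriou and Tsitsiklis (1987).

Given a quantified Boolean formula, build a counter game with zero increments. In round 0 the opponent selects a clause, and the observation is 0. The variables are then set in quantifier order, existential ones by the leader and universal ones by the opponent. Each value is repeated as the observation. The control state records the round, the clause, and whether the clause has been satisfied so far. The last round pays 1 exactly when the full assignment satisfies the clause.

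If the formula is true, a winning existential strategy secures payoff 1. Suppose it is false. Every leader policy defines an existential strategy that does not depend on the selected clause, and some universal play against it falsifies some clause. The opponent selects that clause and makes that play, so the value is 0.

Apply Lemma 4. Since $|Q|$ is polynomial in the size of the formula, the rewards are bounded by a positive integer of polynomial magnitude. Dividing by it gives a gap instance in which $1/\varepsilon$ can be written in unary. □

*Proof of Theorem 3(b).* Take a graph, padded with isolated vertices so that it has $v=2^\kappa$ vertices. Write $\kappa=\kappa_1+\kappa_2$, with the split chosen below. Divide each vertex name into a prefix of $\kappa_1$ bits and a suffix of $\kappa_2$ bits.

A *conflict* is now a tuple $(x_0,\ell_0,x_1,\ell_1)$ of vertices and colors such that either $x_0=x_1$ and $\ell_0\ne\ell_1$, or $x_0,x_1$ are adjacent and $\ell_0=\ell_1$. Build a counter game with zero increments, in which the leader's actions are the three colors and the opponent's actions are the conflicts.

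**Commit.** In round 0 the opponent plays a conflict. For a fair bit $j$, the observation consists of $j$ and the prefix of $x_j$. The next control state consists of the suffix of $x_j$ and the color $\ell_j$.

**Query.** While the stored string is nonempty, its first bit is removed and announced. Two of the round-0 observation symbols are reused for this purpose.

**Answer.** When the stored string is empty, the leader receives 1 if its action differs from the stored color, and 0 otherwise.

This game has

$$|\Omega|=2^{\kappa_1+1},\qquad T=\kappa_2+2,\qquad |Q|<6\cdot2^{\kappa_2}.$$

When it answers, the leader has seen exactly $j$ and $x_j$, so its answers form two colorings $f_0,f_1$. If the graph is 3-colorable, using one proper coloring for both secures at least $1/2$ against every conflict. Otherwise every pair $f_0,f_1$ realizes some conflict, and the value is 0.

Apply Lemma 4 and scale the rewards into $[-1,1]$. We obtain a gap instance of size polynomial in $v$, with

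$$\varepsilon=\Theta\big(2^{-2\kappa_2/(d-1)}\big),\qquad |\Omega|\,\varepsilon^{-(d-1)/2}=\Theta(v),\qquad T=O(\log(1/\varepsilon)).$$

An algorithm with the running time in Theorem 3(b) would therefore decide 3-colorability in time $2^{o(v)}$, contrary to ETH.

Choosing $\kappa_2=\kappa$ gives $|\Omega|=2$. Choosing $\kappa_2=\lceil\kappa(d-1)/(d-1+2\alpha)\rceil$ gives $\kappa_1=2\alpha\kappa_2/(d-1)+O(1)$, and hence $|\Omega|=\Theta(\varepsilon^{-\alpha})$. □

## Conclusions and Future Work

For deterministic policies and finite horizons, sharing observations improves the $\mathrm{NEXP}^{\mathrm{NP}}$ upper bounds on team competition to NEXP. For duels, restricting the game to two states gives no further improvement, and neither does asking only for constant accuracy. Fixing the number of states and asking for inverse-polynomial accuracy together give PSPACE-completeness.

The exponent $(d-1)/2$ has the same geometric source in both of our approximation bounds. A quadratic score separates distributions at distance $\sqrt\varepsilon$ by a payoff of order $\varepsilon$, and the simplex holds about $\varepsilon^{-(d-1)/2}$ such distributions. A bounded convex body can be described to accuracy $\varepsilon$ by about the same number of vertices.

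Two questions remain. Theorem 3 is tight only for short horizons, and we have not determined the best dependence on $T$. Also, our two-state games give the opponent polynomially many actions, which it uses for declarations. We do not know whether NEXP-hardness persists when the state, observation, and action sets all have constant size.
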